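# A Short Correctness Proof for Incremental Interactive Regular Grammar Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Parekh and Honavar gave a version-space algorithm that learns a regular grammar from positive examples and membership queries. Its incremental form begins querying before the examples are structurally complete, using only *safe* answers. We prove both forms correct at once, including termination, with one lemma and one invariant. The key observation is that a lattice update keeps every constraint on the old states and puts none on the new ones. A single labelling by states of the target therefore survives the whole execution.

The original statement needs one correction: its length test for safety can admit an unsafe answer, and the algorithm can then fail. We show that the algorithm is correct as printed if the teacher leaves no short string uncovered. If positive answers are postponed, it is correct for every teacher, whatever the order of the examples.

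## 1 Introduction

In regular grammar inference, a learner must recover an unknown regular language from information about its strings. Parekh and Honavar [8] consider a teacher who supplies positive examples and answers membership queries. Their learner searches a lattice of automata that grows as examples arrive. Their main theorem says that a learner which eliminates candidates only on safe answers identifies the target once the examples are structurally complete.

We give a short, self-contained proof of this theorem. It covers every execution on which the invariant asserted in [8] holds, and it includes their non-incremental theorem without change. If "safe" is taken to mean "passes the length test printed in [8]", the incremental theorem is false. We give counterexamples, and a one-line repair under which the theorem holds for all teachers allowed in [8].

Sections 1.1 and 1.2 fix the setting. Sections 2 and 3 recall the two algorithms, and Section 4 discusses earlier work. The whole correctness proof is in Appendix A.1. Appendix A.2 draws its consequences, and Appendix A.3 gives the counterexamples.

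### 1.1 Finite State Automata

We represent regular grammars by *finite state automata* (FSA). An FSA is a finite directed graph with edges labelled by letters, a start state, and a set of accepting states. A *run* of a string is a path from the start state that spells it. The language $L(M)$ of an FSA $M$ consists of the strings that have a run ending in an accepting state. An FSA is *deterministic* if no two edges leaving a state carry the same letter; edges may be missing. The empty string is $\lambda$.

### 1.2 The Inference Problem

The *target* is a deterministic FSA $A$ in which every state lies on an accepting run. Write $L=L(A)$. The learner receives examples from $L$, may ask whether any string belongs to $L$, and must return an FSA for $L$.

For a set $E\subseteq L$, let $A_E$ be the union of the runs in $A$ of the strings of $E$. Its accepting states are the endpoints of these runs. The set $E$ is *structurally complete* if it uses every edge and every accepting state, that is, if $A_E=A$. Below, $E$ always denotes the set of examples received so far.

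## 2 Inference from a Structurally Complete Sample

### 2.1 The Lattice of Partitions

The *maximal canonical automaton* $M$ of a sample has one path for each example. The path spells the example and ends in an accepting state. Different paths share only the start state.

Let $\Omega$ be the set of partitions of the states of $M$. Write $P\preceq R$, and say that $P$ is *below* $R$, if every cell of $P$ lies within a cell of $R$. The quotient $M/P$ merges each cell into one state and keeps all edges. Its start state is the cell containing the start state, and a cell is accepting if one of its members is. We write $L(P)$ for $L(M/P)$ and say that $P$ *accepts* these strings. Merging states preserves accepting runs, so

$$P\preceq R\quad\Longrightarrow\quad L(P)\subseteq L(R).\tag{1}$$

### 2.2 Searching the Lattice with Queries

The learner stores two sets $\mathcal S,\mathcal G\subseteq\Omega$. They represent the *version space*

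$$\Theta=\{Z\in\Omega:\ P\preceq Z\preceq R\text{ for some }P\in\mathcal S,\ R\in\mathcal G\}.$$

**Algorithm:**

1. Let $\mathcal S$ consist of the partition into singletons and $\mathcal G$ of the partition with one cell. Thus $\Theta=\Omega$.
2. While some $P\in\mathcal S$ and $R\in\mathcal G$ have different languages, query a shortest string $y$ of $L(P)\setminus L(R)$ or of $L(R)\setminus L(P)$, and perform an elimination.
3. Return $M/P$ for any $P\in\mathcal S$.

**Elimination**, for a positive answer on $y$:

- (E1) Delete the members of $\mathcal G$ that reject $y$.
- (E2) Replace each $P\in\mathcal S$ by the minimal partitions that lie above $P$ and accept $y$.
- (E3) Delete the members of $\mathcal S$ that lie below no member of $\mathcal G$, and then those that are not minimal in $\mathcal S$.

For a negative answer, reverse the order $\preceq$, exchange $\mathcal S$ with $\mathcal G$, and exchange "accept" with "reject".

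## 3 Incremental Inference

### 3.1 Reaching Structural Completeness

The teacher now gives an initial sample, finitely many further examples, and a *signal* that $E$ is structurally complete.

The signal may be explicit. Alternatively, as in [8], the learner knows a bound $N$ on the number of states of $A$, examples arrive in order of length, and the first one longer than $2N-1$ serves as the signal. The shorter strings suffice: each edge lies on an accepting run of length at most $(N-1)+1+(N-1)$, and each accepting state is reached within $N-1$ steps. Our proof does not depend on how the signal is given.

### 3.2 Safe Answers

An answer on $y$ is *safe* if $A_E$ classifies $y$ as the teacher does. This is the property on which Sections 3.2 and A.3 of [8] rely. Negative answers are always safe, because $L(A_E)\subseteq L$. All answers are safe once $A_E=A$.

The learner does not know $A_E$, so it needs a *test* to decide which answers to use. Let $\ell$ be the length of the longest example so far.

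- The *length test* of [8] admits negative answers, and positive answers with $|y|\le\ell$.
- The *cautious test* admits only negative answers.

### 3.3 The Lattice Update

A new example $s$ leaves $M$, $\mathcal S$ and $\mathcal G$ unchanged if every member of $\mathcal S$ accepts it. We then say that $s$ is *skipped*; it still counts as a member of $E$.

Otherwise the learner performs an *update*. It attaches a path for $s$ to the start state of $M$ and extends the stored partitions:

- Each $P\in\mathcal S$ is extended by making every new state a singleton cell.
- Each $R\in\mathcal G$ is replaced by all extensions that distribute the new states among the existing cells of $R$.

### 3.4 The Incremental Learner

1. Initialize as in Section 2.2 from the initial sample.
2. While some pair $P\in\mathcal S$, $R\in\mathcal G$ with different languages yields a query whose answer passes the test, perform the elimination.
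3. On receiving an example, treat it as in Section 3.3 and return to step 2. On receiving the signal, finish with steps 2 and 3 of Section 2.2, using all answers.

The non-incremental algorithm is the case in which the signal comes with the initial sample.

**Example**

The running target of [8] accepts $\{b,ab\}^*$. It has edges $p\xrightarrow{b}p$, $p\xrightarrow{a}q$ and $q\xrightarrow{b}p$, and $p$ is the start state and the only accepting state.

The example $b$ gives a path $0\xrightarrow{b}1$. Label its states $p,p$, following the run in the target. Grouping equal labels gives the one-cell partition $01$. The example $ab$ adds the path $0\xrightarrow{a}2\xrightarrow{b}3$, whose new states get labels $q,p$. Grouping equal labels now gives $013|2$, which restricts to the earlier partition. This is the partition that the proof follows.

## 4 Summary and Discussion

The lattice is due to Pao and Carr [6]. Labelling its underlying states by states of the target is the standard way to exhibit the target as a quotient; see Dupont, Miclet and Vidal [2], and Papazov and Flammarion [7] for a recent use. Part (a) of our lemma is Mitchell's description of candidate elimination [5]. Viewing a version space as an arbitrary set given by two boundaries follows Hirsh [3, 4]. We claim none of these ideas, and we prove what we use of them. For the non-incremental algorithm alone, our argument is a compact combination of [2] and [5].

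The only earlier argument we know for the incremental theorem is that of [8]. It has three layers:

- Theorem 1 places the target in the lattice, using a similarity relation, three lemmas and an induction on strings.
- Theorem 5 follows a lower and an upper witness through the substeps of an elimination.
- Section A.3 applies these results along a chain of subautomata. Its Claim 6 carries the witnesses from each lattice to the next, and is justified only by a reference to the construction.

The labelling of [2] shortens the first layer but leaves the other two, and termination remains to be proved.

Our simplification is to describe the update exactly, by the identity in Lemma 2(b), and to note that labels never change. The true partition of each lattice then restricts to the true partition of the previous one, so it survives an update automatically. No witnesses have to be followed or transferred, and the non-incremental theorem need not be proved first. The same lemma gives termination and shows that safety is necessary for the invariant.

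Other incremental learners include Dupont's RPNI2 [1], the polynomial-time algorithm of Parekh, Nichitiu and Honavar [9], and IDS of Sindhu and Meinke [10]. Their convergence results concern different algorithms. We make no new claim about efficiency.

## References

[1] Dupont, P. Incremental Regular Inference. In *Grammatical Inference: Learning Syntax from Sentences*, LNAI 1147. 1996. pp. 222–237.

[2] Dupont, P., Miclet, L., and Vidal, E. What is the Search Space of the Regular Inference? In *Grammatical Inference and Applications*, LNAI 862. 1994. pp. 25–37.

[3] Hirsh, H. *Incremental Version-Space Merging: A General Framework for Concept Learning*. Kluwer. 1990.

[4] Hirsh, H. Generalizing Version Spaces. *Machine Learning*, 17. 1994.

[5] Mitchell, T. Generalization as Search. *Artificial Intelligence*, 18. 1982. pp. 203–226.

[6] Pao, T., and Carr, J. A Solution of the Syntactic Induction-Inference Problem for Regular Languages. *Computer Languages*, 3. 1978. pp. 53–64.

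[7] Papazov, H., and Flammarion, N. Learning Algorithms in the Limit. arXiv:2506.15543. 2025.

[8] Parekh, R., and Honavar, V. An Incremental Interactive Algorithm for Regular Grammar Inference. Iowa State University. Abstract in *Proceedings of AAAI-96*, p. 1397. Our references are to the full version with Appendices A.1–A.4.

[9] Parekh, R., Nichitiu, C., and Honavar, V. A Polynomial Time Incremental Algorithm for Regular Grammar Inference. Technical report, Iowa State University. 1997.

[10] Sindhu, M., and Meinke, K. IDS: An Incremental Learning Algorithm for Finite Automata. arXiv:1206.2691. 2012.

## A Appendix

### A.1 Correctness of Both Algorithms

**Theorem 1:** *Suppose that the learner eliminates only on safe answers. Then $\Theta$ always contains a partition whose quotient is $A_E$. If $E$ is structurally complete at the signal, the learner halts and returns an FSA for $L$.*

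The proof uses one lemma, which does not involve the target.

**Lemma 2:** *Let $\Theta$ and $\Theta'$ be the version spaces before and after an operation.*

*(a) For an elimination, $\Theta'=\{Z\in\Theta: Z\text{ agrees with the answer}\}$.*

*(b) For an update, $\Theta'=\{Z:\bar Z\in\Theta\}$, where $\bar Z$ is the restriction of the partition $Z$ to the old states.*

**Proof:** (a) By symmetry, take a positive answer on $y$. By finiteness and (1), $Z$ lies above a replacement of $P$ in (E2) if and only if $P\preceq Z$ and $Z$ accepts $y$. Every member of $\mathcal G$ above such a $Z$ accepts $y$ too, so (E1) keeps it. Step (E3) removes only redundant lower bounds.

(b) A partition $Z$ lies above the extension of $P\in\mathcal S$ if and only if $P\preceq\bar Z$. If $Z$ lies below an extension of $R\in\mathcal G$, then $\bar Z\preceq R$. Conversely, let $\bar Z\preceq R$. The old states in a cell of $Z$ then lie in one cell of $R$. Put the new states of that cell of $Z$ there, or in the start cell if it has no old states. This gives an extension of $R$ above $Z$. □

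**Proof of Theorem 1:** Label the path of each example in $M$ with the states of its run in $A$. Let $K$ be the partition that groups equal labels, and name each cell by its label. Merging equal labels lays each path onto its run, so $M/K$ is the union of the runs of the examples in $M$, with their endpoints accepting. We claim that at all times

$$M/K=A_E\qquad\text{and}\qquad K\in\Theta.\tag{2}$$

This holds initially, when $\Theta=\Omega$. Each operation preserves it:

- *Elimination.* The answer is safe, so $K$ agrees with it. Apply Lemma 2(a).
- *Update.* The same run is added to $M/K$ and to $A_E$. Old labels do not change, so the new $K$ restricts to the old one. Apply Lemma 2(b).
- *Skipped example.* Some member of $\mathcal S$ lies below $K$ and accepts the example, so $A_E$ accepts it by (1). Its unique run in $A$ is thus already an accepting run of $A_E$, and $A_E$ does not change.

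For termination, consider the finite set $U=\mathcal S\cup\mathcal G\cup\Theta$. After a positive elimination, every member of the new $U$ belongs to the old $U$ and agrees with the answer. This holds for $\Theta'$ by Lemma 2(a), for the new $\mathcal G$ by (E1), and for the new $\mathcal S$ because (E3) leaves it inside $\Theta'$. The negative case is symmetric. One of the two partitions that produced the query disagrees with the answer, so $U$ strictly shrinks. Hence every query loop ends.

When the last loop ends, every member of $\mathcal S$ has the same language as every member of $\mathcal G$. By (2), $K$ lies between two of them. By (1), their common language is $L(K)=L(A_E)=L$. □

### A.2 When the Answers Are Safe

**Corollary 3:** *Suppose that $E$ is structurally complete at the signal. Each of the following halts with an FSA for $L$:*

*(a) the non-incremental algorithm;*

*(b) the incremental algorithm with the length test, provided that $A_E$ accepts all strings of $L$ of length at most $\ell$ whenever a query is posed;*

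*(c) the incremental algorithm with the cautious test, for any choice and order of the examples.*

**Proof:** Negative answers are safe, and so are all answers after the signal. This gives (a) and (c). In (b), the proviso makes the remaining admitted answers safe. □

In case (a), the invariant (2) is Theorems 1 and 5 of [8]. Case (b) applies to a teacher who works through $L$ in order of length and finishes each length before queries resume. Such a teacher may omit any string that adds nothing to $A_E$. Case (c) applies to every teacher allowed in [8].

*Safety is necessary for the invariant.* If an unsafe answer is used, Lemma 2(a) removes every partition whose quotient is $A_E$. So Theorem 1 covers exactly the executions on which the invariant of [8, Section A.3] holds throughout.

*Nondeterministic targets.* Cases (a) and (c) also hold for nondeterministic $A$, with $A_E$ defined by fixing one accepting run for each example. Once these runs are fixed, the proof needs determinism only for skipped examples. There are none in (a). In (c), $\mathcal S$ consists of the partition into singletons until the signal, so only repeated examples are skipped.

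### A.3 Failure of the Length Test

This section is not needed for the proofs above. It shows that the proviso in Corollary 3(b) cannot simply be dropped.

**Claim 4:** *With the length test, the incremental algorithm can fail although the examples arrive in order of length and those of length at most $2N-1$ are structurally complete. This can happen (i) when the teacher omits no string of $L$, and (ii) when the lengths strictly increase.*

**Proof:** Members of $\mathcal S$ are only ever coarsened, extended or deleted. So it suffices to reach a point at which all of them accept some string outside $L$. Every query below is forced.

(i) Let $L=(aa)^*\cup\{b,bb\}$ and $N=5$. The teacher lists $L$ by length, and alphabetically within each length. The initial sample consists of the first three strings $\lambda,b,aa$. Then $M$ has the paths $0\xrightarrow{b}1$ and $0\xrightarrow{a}2\xrightarrow{a}3$, with accepting states $0,1,3$.

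The first query is $a$, and the answer is negative. A partition rejects $a$ exactly when $\{2\}$ is a cell. So $\mathcal G$ becomes $\{013|2\}$, with language $\{b,aa\}^*$.

The next query is $bb$. The answer is positive and passes the test, since $\ell=2$. As $M$ has only one $b$-edge, accepting $bb$ requires merging $0$ with $1$. So $\mathcal S$ becomes $\{01|2|3\}$, whose member accepts $bbb\notin L$.

(ii) We adapt the example that [8, Claim 7] uses against unordered presentations. Let $L=b^*\{a,aa\}$ and $N=3$. The target has edges $p\xrightarrow{b}p\xrightarrow{a}q\xrightarrow{a}r$, with start state $p$ and accepting states $q,r$. The teacher presents $aa$, then $bba$, then the signal $b^5a$. The first two strings are structurally complete.

After $aa$, the automaton $M$ is $0\xrightarrow{a}1\xrightarrow{a}2$. The first query is $\lambda$, and the answer is negative. This gives $\mathcal G=\{01|2,\ 0|12\}$, and both members have language $a^+$.

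The next query is $a$. The answer is positive and passes the test. So $\mathcal S$ becomes $\{01|2,\ 0|12\}$, and both members accept $aaa\notin L$. □
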